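# Scaling Determines the Bayes Errors at a Conic Singularity

Claude

*Autonomous unpublished manuscript*

**When the output weight of a hidden unit vanishes, its input weights cannot be identified, and the usual asymptotic theory of estimation is unavailable. Amari, Park, and Ozeki (2006) evaluated the Bayes predictive distribution at such a point for a cone model and for a perceptron with one hidden unit. They obtained the generalization error $1/(2n)$ under the uniform prior and $(d+1)/(2n)$ under Jeffreys' prior, and they expressed both the generalization and training errors through a random field.**

**We give one short proof for both models, both priors, and both errors. It rests on an integration by parts that is exact at finite sample size and on one Taylor expansion. No expansion of the predictive density, limiting gaussian field, or resolution of singularities is used. The proof applies to every input density for which the generalization error is finite at large sample sizes.**

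## 1 Introduction

A regular statistical model with $k$ parameters, trained on $n$ examples, has a Bayes generalization error close to $k/(2n)$. A perceptron with a redundant hidden unit behaves differently. A continuum of parameters represents the teacher, the posterior is not approximately gaussian, and the prior affects the leading term of the error.

Amari, Park, and Ozeki (2002, 2006) made this explicit in two models. We refer to the 2006 article as APO. We take as its main theorem the evaluation of the Bayes errors, which is stated there once for each model and prior (theorems 4, 6, 8, and 10). APO expand the predictive density in each case, substitute it into the two errors, and find the constant by differencing an expected log normalizer in $n$. The last step is exact for the cone. For the perceptron, it needs the increments of a sequence to be $o(1/n)$, which does not follow from the finite limit that APO invoke.

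The other route known to us is the general theory of Watanabe (2001, 2010a, 2010b), formulated for proper priors on compact parameter sets. It resolves the singularities, proves that an empirical process converges to a gaussian field, establishes uniform integrability, and then integrates by parts in a limiting posterior. Resolution is unnecessary in the two models of APO, but the passage to the limit remains. Watanabe and Amari (2003) studied teachers close to a singularity.

Two of our ingredients come from this literature. The integration by parts is the one that Watanabe (2010b) applies to the limiting posterior. Expanding in the weight of a single example, with remainders bounded by tilted posterior moments, is the method of functional cumulants (Watanabe, 2010c), recently developed further by Kariya (2027). Our contribution is to integrate by parts at finite $n$ and to give separate weights to the linear and quadratic terms of one example. The constant can then be read off before any limit is taken.

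Section 2 puts the two models in a common form. Section 3 states the theorem and explains the mechanism. Section 4 relates it to the other theorems of APO. The proofs are in the appendix.

## 2 Singular Models and Their Random Fields

Both models can be written as

$$y=\xi\,\phi(\omega,x)+\varepsilon,\qquad \xi\in\mathbb R,\quad \omega\in S^d,\quad \varepsilon\sim N(0,I), \tag{2.1}$$

with $\phi$ bounded. The teacher is at the singular point $\xi=0$. Thus the examples $(x_i,y_i)$ are independent and identically distributed, and $y_i\sim N(0,I)$ is independent of $x_i$.

**2.1 Cone Model.** There is no input, the observation $y$ lies in $\mathbb R^{d+2}$, and

$$\phi=a(\omega)=\frac{(1,c\,\omega)}{\sqrt{1+c^2}}. \tag{2.2}$$

The statistic $\tilde y=n^{-1/2}\sum_{i\le n}y_i$, denoted by $\tilde x$ in APO, is standard gaussian.

**2.2 Simple MLP with One Hidden Unit.** The input $x\in\mathbb R^{d+1}$ has a density $q$, the output is scalar, and

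$$\phi=\varphi_\beta(\omega\cdot x),\qquad \varphi_\beta(s)=\beta^{-1}\tanh(\beta s). \tag{2.3}$$

As in APO, $\beta>0$ is fixed.

**2.3 Likelihood Ratio.** Put $f_i=\xi\phi(\omega,x_i)$. The log likelihood ratio of the $i$th example is

$$l_i=y_i\cdot f_i-\tfrac12\|f_i\|^2\le\tfrac12\|y_i\|^2. \tag{2.4}$$

Summation gives $\sum_{i\le n}l_i=\sqrt n\,Y_n(\omega)\,\xi-\tfrac n2A_n(\omega)\,\xi^2$, where

$$Y_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^ny_i\cdot\phi(\omega,x_i),\qquad A_n(\omega)=\frac1n\sum_{i=1}^n\|\phi(\omega,x_i)\|^2. \tag{2.5}$$

The function $A(\omega)=E[A_n(\omega)]$ is continuous and positive. For the cone, $A_n=A=1$.

## 3 Generalization and Training Errors of the Bayes Predictive Distribution

**3.1 Main Theorem.** We use the prior

$$d\pi=|\xi|^{\kappa-1}d\xi\,d\omega,\qquad\kappa>0, \tag{3.1}$$

where $d\omega$ is any finite nonzero measure on the sphere. With $d\omega$ uniform, $\kappa=1$ gives the uniform prior of APO, and $\kappa=d+1$ gives their Jeffreys' prior. Let

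$$Z_n=\int e^{l_1+\cdots+l_n}d\pi,\qquad \langle h\rangle_n=\frac1{Z_n}\int h\,e^{l_1+\cdots+l_n}d\pi. \tag{3.2}$$

The expected generalization and training errors are

$$E_{gen}(n)=-E\log\langle e^{l_{n+1}}\rangle_n,\qquad E_{train}(n)=-\frac1n\sum_{i=1}^nE\log\langle e^{l_i}\rangle_n. \tag{3.3}$$

Since the prior is improper, we require

$$E[\log^+Z_r]<\infty\quad\text{for some } r. \tag{3.4}$$

APO take such finiteness for granted (see their equation A.43), and theorem 2 below shows that it is necessary. By equation 2.4, it makes the posterior well defined for all $n\ge r$.

To state the result in the form used by APO, define

$$Q(Y,\omega)=\frac1{\sqrt{2\pi}}\int|z|^{\kappa-1}e^{zY-A(\omega)z^2/2}dz,\qquad g_n(\omega)=\frac{\partial_YQ(Y_n(\omega),\omega)}{\int Q(Y_n(\omega'),\omega')\,d\omega'}. \tag{3.5}$$

**Theorem 1.** *In both models, under condition 3.4,*

$$E_{gen}(n)=\frac{\kappa}{2n}+O\!\left(\frac{\log^2n}{n^2}\right). \tag{3.6}$$

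*Moreover, with $x$ an input independent of the examples,*

$$E_{gen}(n)=\frac1{2n}E\left\|\int g_n(\omega)\phi(\omega,x)\,d\omega\right\|^2+o\!\left(\frac1n\right), \tag{3.7}$$

$$E_{train}(n)=E_{gen}(n)-\frac1nE\int g_n(\omega)Y_n(\omega)\,d\omega+o\!\left(\frac1n\right). \tag{3.8}$$

Completing the square shows that $Q$ is the function $Q_d^U$ of APO when $\kappa=1$, and $Q_d^J$ when $\kappa=d+1$. Writing the square in equation 3.7 as a double integral, we obtain their theorems 8 and 10.

For the cone, the denominator of $g_n$ is their $S_d(\tilde y)$. The integrals in equations 3.7 and 3.8 are then $\nabla\log S_d(\tilde y)$ and $\nabla\log S_d(\tilde y)\cdot\tilde y$, which gives their theorems 4 and 6. Since the law of $\tilde y$ does not depend on $n$, the equality $E\|\nabla\log S_d(\tilde y)\|^2=\kappa$ holds exactly.

**3.2 Scaling the Posterior.** The constant $\kappa$ enters through a fact about one real variable.

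**Lemma 1.** *Let $\xi$ have a density proportional to $|\xi|^{\kappa-1}e^{b\xi-\alpha\xi^2/2}$, with $\alpha>0$. Then*

$$E[\alpha\xi^2-b\xi]=\kappa,\qquad (E\xi^4)^{1/4}\le\frac{|b|}{\alpha}+\sqrt{\frac{\kappa+2}{\alpha}}. \tag{3.9}$$

If $Z_n<\infty$, then $A_n(\omega)>0$ for almost every $\omega$, and the posterior of $\xi$ given $\omega$ has this form. Hence

$$\sum_{i=1}^n\big\langle\|f_i\|^2-y_i\cdot f_i\big\rangle_n=\kappa. \tag{3.10}$$

The examples are exchangeable, so each term has expectation $\kappa/n$.

The idea of the proof is now easy to describe. Multiply every posterior draw of $\xi$ by $s$ before predicting, and call the resulting generalization error

$$G(s)=-E\log\left\langle\exp\left(s\,y_{n+1}\cdot f_{n+1}-\tfrac12s^2\|f_{n+1}\|^2\right)\right\rangle_n.$$

Equation 3.10 for $n+1$ examples says that $G'(1)=\kappa/(n+1)$. The function $G$ is even and vanishes at $0$. Because $\xi$ is small, $G$ is nearly a parabola, so $G(1)$ is nearly $G'(1)/2$.

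To control the remainder, crude bounds on the data suffice. Put

$$\delta=\sqrt{\frac{\log n}{n}},\qquad B=\max_\omega\frac{|Y_n|}{\sqrt n},\qquad \Delta=\max_\omega|A_n-A|.$$

Let $\Gamma$ be the event $\min_\omega A_n\ge\gamma$, where $\gamma=\frac13\min_\omega A$. The letters $C$ and $\eta$ denote positive constants that do not depend on $n$ and may change from line to line.

**Lemma 2.** *The variables $B$ and $\Delta$ are $O(\delta)$ in $L^p$ for every finite $p$. For fixed $r$ and $n\ge2r$, we have $\Pr(\Gamma^c\mid x_1,\dots,x_r)\le Ce^{-\eta n}$.*

**3.3 The Finiteness Condition.** Condition 3.4 excludes only cases in which the conclusion is false or undefined.

**Theorem 2.** *If the posterior exists almost surely and $E_{gen}(n)$ is finite for all large $n$, then condition 3.4 holds. The condition holds for the cone and for the simple MLP with centered gaussian inputs. In every dimension, it fails for some input density.*

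## 4 Predictive Density and Maximum Likelihood

The other theorems of APO are not needed for theorem 1. We record how they appear in the present notation.

**4.1 Predictive Density.** Let $p_0$ be the standard gaussian density, and put $f=\xi\phi(\omega,x)$. The third derivatives of $p_0$ are bounded, so

$$\langle p_0(y-f)\rangle_n=p_0(y)\Big\{1+y\cdot\langle f\rangle_n+\tfrac12\operatorname{tr}\big(\langle ff^T\rangle_n(yy^T-I)\big)\Big\}+O\big(\langle|\xi|^3\rangle_n\big). \tag{4.1}$$

By lemma 1, the remainder is at most $C(B+n^{-1/2})^3$ on $\Gamma$. For the cone, $\langle f\rangle_n=\nabla S_d/(\sqrt nS_d)$ and $\langle ff^T\rangle_n=\nabla\nabla S_d/(nS_d)$, which gives theorems 3 and 5 of APO.

For the MLP, equation 4.1 is a corrected form of their theorems 7 and 9. It keeps $A_n$ inside $Q$, has $\varphi_\beta^2(\omega\cdot x)$ in place of the printed factor $A_n(\omega)$, and has a third-order remainder. Some correction is needed: at $x=0$ the predictive density is exactly $p_0$, whereas the printed formulas retain a term of order $1/n$.

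**4.2 Maximum Likelihood Estimator.** The argument of APO is already short, and we add only a bound on its remainder. Suppose that $E[1/\min_\omega A_r]<\infty$ for some $r$, as is true for the cone and for centered gaussian inputs. Let $\hat\omega$ attain $\Lambda=\max_\omega Y_n^2/A_n$. Maximizing the likelihood first in $\xi$ gives

$$E^{ML}_{train}=-\frac{E[\Lambda]}{2n},\qquad E^{ML}_{gen}=\frac1{2n}E\left[\Lambda\frac{A(\hat\omega)}{A_n(\hat\omega)}\right]. \tag{4.2}$$

For the cone, this is their theorem 1. For the MLP, dropping the ratio changes the second expression by at most $E[\Lambda\Delta/(2n\min A_n)]$. On $\Gamma$ we have $\Lambda\le nB^2/\gamma$, so that part is $O(\delta^3)$. The part from $\Gamma^c$ is exponentially small by lemma 2, because $\Lambda\le\sum_{i\le n}y_i^2$, $\Delta\le C$, and $nA_n\ge rA_r$. This gives their theorem 2.

## 5 Conclusion

In both models, the coefficient of the Bayes generalization error is half the degree of homogeneity of the prior measure. The identity behind this fact holds for each sample, so the limiting law of the random field need not be identified. The argument uses a coordinate that scales the model toward its singular point, and it does not replace the general theory for models without such a coordinate.

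## Appendix: Proofs of Theorems

**Proof of Lemma 1.** For $j=0,2$, the function $\xi^{j+1}|\xi|^{\kappa-1}e^{b\xi-\alpha\xi^2/2}$ tends to zero at $0$ and at $\pm\infty$. Integrating its derivative gives

$$E[\xi^j(\alpha\xi^2-b\xi)]=(\kappa+j)E[\xi^j].$$

The case $j=0$ is the first claim. With $\rho=(E\xi^4)^{1/4}$, the case $j=2$ and Hölder's inequality give $\alpha\rho^2\le|b|\rho+\kappa+2$, which implies the second. ∎

**Proof of Lemma 2.** For the cone, $\Delta=0$, $B\le\|\tilde y\|/\sqrt n$, and $\Gamma^c$ is empty.

For the MLP, we use two textbook facts (Vapnik & Chervonenkis, 1971; Devroye, Györfi, & Lugosi, 1996, chapters 12 and 13). Half-spaces $H\subset\mathbb R^{d+1}$ cut at most $N=(n+1)^{d+2}$ subsets out of $n$ points. The empirical distribution $q_n$ satisfies $\Pr(\sup_H|q_n(H)-q(H)|>t)\le8Ne^{-nt^2/32}$.

Both $h=\varphi_\beta$ and $h=\varphi_\beta^2$ satisfy $h(s)=h(-\infty)+\int1\{s>t\}h'(t)\,dt$ with $h'$ integrable. Therefore

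$$B\le\frac Cn\max_H\Big|\sum_{i:\,x_i\in H}y_i\Big|,\qquad \Delta\le C\sup_H|q_n(H)-q(H)|.$$

Given the inputs, each of the at most $N$ sums is a centered gaussian of variance at most $n$. Hence

$$\Pr(B>t)+\Pr(\Delta>t)\le CNe^{-\eta nt^2}. \tag{A.1}$$

Integrating this bound from a large multiple of $\delta$ gives the $L^p$ estimates. On $\Gamma^c$, there is an $\omega$ for which the average of $\phi^2$ over $x_{r+1},\dots,x_n$ is below $2\gamma\le A(\omega)-\gamma$. Equation A.1, applied to these $n-r$ inputs with $t=\gamma$, gives the last claim. ∎

**Proof of Theorem 1.** Let $n\ge2r$. Write $x,y,f$ for $x_{n+1},y_{n+1},f_{n+1}$, and define

$$\psi(u,v)=\log\left\langle\exp\left(u\,y\cdot f-\tfrac12v\|f\|^2\right)\right\rangle_n,\qquad T_n=E\langle y_n\cdot f_n\rangle_n=E\left\langle\frac{\xi Y_n}{\sqrt n}\right\rangle_n.$$

*Step 1: Four identities.* Tilting the posterior by this exponential at $(u,v)=(1,1)$ produces $\langle\cdot\rangle_{n+1}$. Equations 3.3 and 3.10, with exchangeability, therefore give

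$$\begin{aligned}
E_{gen}(n)&=-E[\psi(1,1)],\\
E_{train}(n+1)&=E[\psi(1,1)-\psi(2,2)],\\
T_{n+1}&=E[\psi_u(1,1)],\\
\kappa/(n+1)&=-E[\psi_u(1,1)+2\psi_v(1,1)].
\end{aligned} \tag{A.2}$$

We check that these variables are integrable and that $\Gamma^c$ is negligible. Put $W=\sum_{i\le n+1}\|y_i\|^2$. For $j=0,1,2$,

$$\eta\,n^{-\kappa/2}\le\int e^{l_1+\cdots+l_n+jl_{n+1}}d\pi\le Z_re^W.$$

The upper bound follows from equation 2.4. For the lower bound, average the integrand over $\pm\xi$, which leaves at least $e^{-Cn\xi^2}$. This bounds $\psi(1,1)$ and $\psi(2,2)$.

Next, equation 3.10 holds conditionally on $\omega$. Combined with $|y_i\cdot f_i|\le\frac12(\|y_i\|^2+\|f_i\|^2)$, it gives, for $m=n,n+1$ and $i\le m$,

$$\langle\|f_i\|^2\rangle_m\le2\kappa+W,\qquad \langle|y_i\cdot f_i|\rangle_m\le\kappa+W. \tag{A.3}$$

All four variables in equation A.2 are thus bounded in absolute value by $C(\log^+Z_r+W+n)$. Here $Z_r$ depends only on the first $r$ examples, and $W$ is independent of the inputs. By condition 3.4 and lemma 2, $\Gamma^c$ contributes $O(ne^{-\eta n})$. We may therefore evaluate equation A.2 using $\Psi=E[1_\Gamma\psi]$.

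*Step 2: Taylor expansion.* Let $|u|\le2$ and $0\le v\le2$. On $\Gamma$, the tilted posterior of $\xi$ given $\omega$ has the form in lemma 1, with $\alpha\ge n\gamma$ and $|b|\le nB+C\|y\|$. Its fourth moment is at most $R^4$, where

$$R=C\left(B+\|y\|/n+n^{-1/2}\right)$$

is $O(\delta)$ in every $L^p$.

The derivatives of $\psi$ are joint cumulants of $y\cdot f$ and $-\|f\|^2/2$ under the tilted posterior. Writing them as polynomials in moments, we obtain

$$|\partial_u^j\partial_v^k\psi|\le C\|y\|^jR^{j+2k}\quad\text{on }\Gamma,\qquad1\le j+2k\le4.$$

This justifies differentiation under the expectation and shows that $\Psi_{uuuu}$, $\Psi_{uuv}$, and $\Psi_{vv}$ are uniformly $O(\delta^4)$.

Put

$$M=E\big[1_\Gamma\|\langle f\rangle_n\|^2\big],\qquad V=E\big[1_\Gamma\langle\|f-\langle f\rangle_n\|^2\rangle_n\big].$$

Since $y\sim N(0,I)$ is independent of $x$ and of the first $n$ examples, $\Psi$ is even in $u$, and

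$$\Psi(0,0)=0,\qquad\Psi_{uu}(0,0)=V,\qquad\Psi_v(0,0)=-\tfrac12(M+V).$$

By evenness, $\Psi_u$, $\Psi_{uuu}$, and $\Psi_{uv}$ vanish at $u=0$. Taylor's theorem, first in $u$ and then in $v$, gives

$$\Psi_u=Vu,\qquad\Psi_v=-\tfrac12(M+V),\qquad\Psi=\tfrac12Vu^2-\tfrac12(M+V)v,$$

each up to $O(\delta^4)$. To the same accuracy, equation A.2 becomes

$$E_{gen}(n)=\frac M2,\qquad E_{train}(n+1)=\frac M2-V,\qquad T_{n+1}=V,\qquad\frac\kappa{n+1}=M. \tag{A.4}$$

The first and last relations prove equation 3.6. In particular, $E_{gen}(n+1)=M/2+O(\delta^4)$. The middle two relations then give, after a shift of the index,

$$E_{train}(n)=E_{gen}(n)-T_n+O(\delta^4). \tag{A.5}$$

*Step 3: Replacing $A_n$ by $A$.* It remains to express $M$ and $T_n$ through $g_n$. For $0\le t\le1$, let $\langle\cdot\rangle^{(t)}$ be $\langle\cdot\rangle_n$ with $A_n$ replaced by $(1-t)A_n+tA$. For bounded $h(\omega)$, the substitution $z=\sqrt n\,\xi$ gives

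$$\langle\xi h\rangle^{(1)}=\frac1{\sqrt n}\int g_nh\,d\omega.$$

By lemma 1, $\langle\xi^4\rangle^{(t)}\le R^4$ on $\Gamma$ for all $t$, and everywhere for $t=1$. Hence, on $\Gamma$,

$$\left\|\frac d{dt}\langle\xi h\rangle^{(t)}\right\|=\frac n2\left\|\operatorname{Cov}^{(t)}\big(\xi h,\ \xi^2(A-A_n)\big)\right\|\le n\Delta R^3\max_\omega\|h\|.$$

Take $h=\phi(\omega,x)$ for $M$ and $h=Y_n/\sqrt n$ for $T_n$. Passing from $t=0$ to $t=1$ changes their integrands on $\Gamma$ by at most $Cn\Delta R^4$, whose expectation is $O(n\delta^5)=o(1/n)$. The contributions of $\Gamma^c$ are exponentially small, by equation A.3 at $t=0$ and by the Cauchy-Schwarz inequality at $t=1$. Equations A.4 and A.5 now give equations 3.7 and 3.8. ∎

**Proof of Theorem 2.** The variable $\log(Z_k/Z_{k+1})$ is at least $-\|y_{k+1}\|^2/2$ and has mean $E_{gen}(k)$. Under the hypothesis, $\log(Z_r/Z_{2r})$ is therefore integrable for large $r$. Let $Z_r'$ be computed from examples $r+1,\dots,2r$. Equation 2.4 gives $Z_{2r}\le Z_r'\exp(\frac12\sum_{i\le r}\|y_i\|^2)$, so

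$$E(\log Z_r-\log Z_r')^+<\infty.$$

Since $Z_r'$ is finite and independent of $Z_r$, conditioning on it gives condition 3.4.

For the second claim, use $b\xi-\alpha\xi^2/2\le b^2/\alpha-\alpha\xi^2/4$ and $Y_r^2/A_r\le\sum_{i\le r}\|y_i\|^2$. They give

$$Z_r\le C(\min_\omega A_r)^{-\kappa/2}\exp\sum_{i\le r}\|y_i\|^2.$$

This settles the cone. For the MLP, $\varphi_\beta(s)^2\ge\eta\min(1,s^2)$ implies $\min A_r\ge\eta\min(1,\lambda)$, where $\lambda$ is the least eigenvalue of $\sum_{i\le r}x_ix_i^T$. For centered gaussian inputs and $r=d+3$, the inverse of this Wishart matrix has a finite mean. Hence $E[1/\min A_r]<\infty$, and condition 3.4 follows.

Finally, averaging over $\pm\xi$ and using $|\varphi_\beta(s)|\le|s|$ gives $Z_r\ge\eta(\sum_{i\le r}\|x_i\|^2)^{-\kappa/2}$. Choose a radial density with $\Pr(\|x\|\le t)=1/\log\log(1/t)$ for small $t$. Then, for every $r$,

$$E[\log^+Z_r]\ge\frac{\kappa\log(1/t)-C}{(\log\log(1/t))^r}\longrightarrow\infty\qquad(t\to0).$$

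Thus condition 3.4 fails for this density. ∎
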